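\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\mean}{\mathbb{E}}
\DeclareMathOperator{\Cov}{\mathbb{C}ov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Fre}{D}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Eop}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Volume-uniform local sensitivity analysis]{Volume-uniform local sensitivity analysis for Bayesian inversion of periodic log-normal Darcy networks}
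\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Bayesian inversion for Darcy flow on a periodic lattice with $N$ nodes, with a uniform mean pressure gradient, a stationary log-normal prior of amplitude $\alpha$ with smooth spectral density, and measurements throughout the lattice.
We prove that posterior moments have asymptotic expansions in $\alpha$ to every order, with coefficients that are explicit polynomials in the data and with error constants that do not depend on $N$. Errors are measured in $L^p$ for data drawn from the model.
For measurements of the pressure the bounds are also uniform in the noise level, down to exact data, provided that the spectral density is positive definite and no component of the mean gradient vanishes. For measurements of pressure differences neither condition is needed if the noise level is at least a fixed multiple of $\alpha$.
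No convexity or mixing property of the posterior is used. For fixed order and amplitude, the approximations to the posterior mean and variance fields cost $\Oh(N\log N)$ operations and require no sampling.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
In groundwater modelling the permeability of an aquifer is inferred from measurements of the pressure. The Bayesian formulation \cite{Stu} assigns a Gaussian prior $\xi=\alpha z$ to the log-permeability, where $z$ is a stationary field and $\alpha$ is its amplitude. One then asks for the \emph{posterior moments}
\begin{equation}\label{eq:intro}
\mean[R\,|\,\eta],\qquad \eta=Q(\xi)+\sigma\eps,
\end{equation}
where $Q$ is the measurement operator, $\eps$ is standard Gaussian noise, and $R$ is, for instance, a product of point values of $z$. For small $\alpha$ it is customary to linearize $Q$, which leads to the cokriging formulas of geostatistics \cite{Dag,KV}. D\"olz and Ebert \cite{DE} recently developed such a \emph{local sensitivity analysis} for general Bayesian inverse problems. They expand \eqref{eq:intro} to second order, with a remainder of third or fourth order in a norm of $\xi$ and a constant that depends on $Q$, the noise and the data.

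The main promise of this approach is that it escapes the curse of dimensionality. The most demanding test of that promise is a domain which is many correlation lengths across and carries a fixed density of sensors. The perturbation is then small at a typical point but not in norm, and the information in the data is proportional to the volume. In this regime the second-order formula of \cite{DE} can have unbounded error, however small $\alpha$ is, see Section~\ref{sec:explicit}. We ask whether there is a local sensitivity analysis which needs only the amplitude to be small, whatever the number of unknowns and measurements.

\subsection{Approximation of high-dimensional posteriors}
Methods which sample the prior and reweight by the likelihood have a cost which is, already in linear Gaussian models, exponential in the number of informative measurements \cite{APSS}.

The \emph{Laplace approximation} avoids sampling the prior, and its error for small noise is well understood \cite{HK,SSW}. To our knowledge, the strongest expansions of arbitrary order in growing dimension are those of Katsevich and Katsevich \cite{KK}. They need no spatial structure and reach up to the concentration threshold, where the dimension is comparable to the large parameter. For a lattice with $N$ nodes, this threshold corresponds to $N\ll\alpha^{-2}$.

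Bounds which are independent of the dimension are available for \emph{localized} distributions. Cui, Liu and Tong \cite{CLT} control low-dimensional marginals by Stein's method. They verify their locality condition for strongly log-concave densities whose Hessian is sparse or diagonally dominant. Sj\"ostrand \cite{Sjo} obtained complete asymptotics for correlations of Laplace integrals in large dimension under convexity and decay assumptions. Such assumptions are not available for the Darcy posterior. The contrast of a log-normal coefficient is unbounded as $N\to\infty$, and a local change of the permeability affects the pressure gradient at distance $r$ by the non-summable amount $r^{-d}$. The statistical theory of the Darcy problem \cite{Nic} concerns a different limit, in which the domain is fixed and the posterior contracts to a point.

\subsection{Perturbation theory in large volume}
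Our proof draws on several ideas from outside inverse problems. In Euclidean field theory, asymptotic expansions that hold uniformly in the volume can be generated by repeated integration by parts, once a priori bounds for the measure are known. This is done by Bovier and Felder \cite{BF} with correlation inequalities and by Shen, Zhu and Zhu \cite{SZZ} with stochastic quantization. Our recursion follows theirs. The a priori bounds come from the fact that a posterior sample, averaged over the data, is a prior sample. This is the basis of the Nishimori identities in the statistical physics of inference \cite{ZK}.

Moment bounds for random elliptic equations by functional inequalities go back, in the form closest to ours, to Gloria and Otto \cite{GO} and Marahrens and Otto \cite{MO}. Log-normal coefficients in the continuum are treated in \cite{CGQ}. The decomposition of a graph into bridges and bridgeless blocks was used to bound sums over graphs by Mingo and Speicher \cite{MS}.

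\subsection{Contributions}
We study Darcy flow with uniform mean gradient on a periodic lattice of any dimension. The log-permeability is stationary and Gaussian with a smooth spectral density, and the data are drawn from the model. There are two observation models. In model (P) the pressure is measured at every node with any noise level $\sigma\ge0$, the spectral density is positive definite, and all components of the mean gradient are non-zero. In model (G) the pressure difference is measured on every edge, $\sigma/\alpha$ is bounded below, and no non-degeneracy is required. We obtain the following results.
\begin{enumerate}
\item In both models and for all $n$ and $p<\infty$, posterior moments satisfy
\[
\bigg\|\mean[R\,|\,\eta]-\sum_{k<n}\alpha^kR_k\bigg\|_{L^p}\le C_{n,p}\,\alpha^n,\qquad 0<\alpha\le1,
\]
with $C_{n,p}$ independent of the size of the lattice and of the admissible noise level (Theorem~\ref{th:main}). The $R_k$ are polynomials in the rescaled data which depend on $\sigma$ and $\alpha$ only through $\sigma/\alpha$. The leading term is cokriging.
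\item We show that this requires estimates for the forward problem only. The link is an integration by parts along vector fields which leave the data unchanged (Proposition~\ref{pr:ibp}). Pressure data determine long wavelengths almost exactly. We deal with this by varying flux and pressure independently and with compact support.
\item For fixed $n$ and $\alpha$, the posterior mean and variance on the whole lattice can be computed to accuracy $\Oh(\alpha^n)$ in $\Oh(N\log N)$ operations (Corollary~\ref{co:cost}).
\end{enumerate}
The expansions are asymptotic. We do not claim that they converge.

\subsection{Outline}
Section~\ref{sec:prelim} introduces the model and the class of polynomials in which we expand. Section~\ref{sec:forward} contains the volume-uniform estimates for the forward problem, and Section~\ref{sec:posterior} transfers them to the posterior. The cost is discussed in Section~\ref{sec:cost}. Section~\ref{sec:examples} gives an explicit first correction and a counterexample for a degenerate flow direction, and Section~\ref{sec:conclusion} concludes.

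\section{Preliminaries}\label{sec:prelim}

\subsection{The Bayesian inverse problem}
Let $d\ge1$, $L\ge3$, $\TT=(\mathbb Z/L\mathbb Z)^d$ and $N=L^d$. The edge set is $\BB=\TT\times\{1,\dots,d\}$, where $(x,i)$ joins $x$ to $x+\mathbf e_i$. We put $\nabla\phi(x,i)=\phi(x+\mathbf e_i)-\phi(x)$, write $\nabla^*$ for the adjoint, and set $\Delta=\nabla^*\nabla\ge0$. On edge functions, $\Delta$ acts componentwise. The orthogonal projection onto gradients is
\[
\Gamma=\nabla\Delta^{-1}\nabla^*.
\]
Edge functions are multiplied and divided pointwise and are identified with diagonal matrices. A vector in $\RR^d$ is identified with a constant edge function.

Let $z$ be a centered stationary Gaussian field on $\BB$. Its covariance $\CC$ is the convolution with a $2\pi$-periodic, infinitely differentiable, Hermitian and positive semidefinite $d\times d$ symbol $\widehat\CC$, which is independent of $L$. For $0<\alpha\le1$ and a fixed $g\in\RR^d\setminus\{0\}$, the permeability $a$ and the pressure $u(x)=g\cdot x+\alpha\phi(x)$ are given by
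\begin{equation}\label{eq:darcy}
a=\exp(\alpha z),\qquad \nabla^*\big(a(g+\alpha\nabla\phi)\big)=0,\qquad \sum_{x\in\TT}\phi(x)=0 .
\end{equation}
We write
\begin{equation}\label{eq:defh}
w=\nabla\phi,\qquad \nabla u=g+\alpha w,\qquad j=a\nabla u,\qquad h=\alpha^{-1}(a-1)\nabla u .
\end{equation}
The flux is $j=g+\alpha(w+h)$. Since $\Gamma j=\Gamma g=0$, we have
\begin{equation}\label{eq:wh}
w=-\Gamma h .
\end{equation}

Let $s=\sigma/\alpha$ and let $\eps$ consist of independent standard Gaussian variables, independent of $z$. After subtracting the unperturbed measurement and dividing by $\alpha$, the two observation models read as follows.
\begin{itemize}
\item[(P)] \emph{Pressures.} $y=\phi+s\eps\in\RR^\TT$ with $0\le s<\infty$. Here $\widehat\CC$ is everywhere positive definite and $g_i\ne0$ for all $i$.
\item[(G)] \emph{Pressure differences.} $y=w+s\eps\in\RR^\BB$ with $s\ge s_0$ for a fixed $s_0>0$.
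\end{itemize}
Model (G) includes scalar permeabilities, $z(x,i)=\frac12(b(x)+b(x+\mathbf e_i))$ with $b$ having a periodized Mat\'ern or squared exponential covariance. Model (P) includes independent edge permeabilities, and scalar permeabilities with an added independent component on each edge. Posterior moments are conditional expectations $\mean[\,\cdot\,|\,y]$, which also covers $s=0$.

\subsection{Multipliers and the linearized problem}
A \emph{multiplier} is a real convolution operator on $\TT$ obtained by evaluating a $2\pi$-periodic matrix symbol $\widehat K$ at the frequencies $(2\pi/L)\mathbb Z^d$. We require that $\widehat K$ is bounded and that
\[
|\partial^\beta\widehat K(\theta)|\le C_\beta|\theta|^{-|\beta|},\qquad\theta\in[-\pi,\pi]^d\setminus\{0\},
\]
for all multi-indices $\beta$, both uniformly in $s$. The Mikhlin theorem on the discrete torus states that
\begin{equation}\label{eq:mikhlin}
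\|K\|_{\ell^q\to\ell^q}\le C_q\quad(1<q<\infty),\qquad |K(x)|\le C(1+|x|)^{-d},
\end{equation}
uniformly in $L$ and $s$, where $|x|$ is the distance from $0$ in $\TT$. As in $\RR^d$, it follows from a dyadic decomposition of the symbol and the Calder\'on--Zygmund theorem, cf.\ \cite[Chapters I and VI]{Ste}. The value $\widehat K(0)$ only contributes a bounded multiple of the spatial average.

The operators $\Gamma$, $\CC$, $M=(1+s^2\Delta)^{-1}$ and $s\nabla M$ are multipliers. In model (P) so are
\[
H=g^{-1}\CC^{-1}g^{-1},\qquad S_0=1-\Gamma M=(1-\Gamma)+\Gamma(1-M).
\]
We define a primary unknown $X$, a data field $Y$, and $K$, $m$, $S$ by
\begin{equation}\label{eq:table}
\begin{aligned}
\text{(P)}\quad&X=h, & Y&=\nabla My, & K&=(1+S_0(H-1))^{-1},\\
 & & m&=-KY, & S&=KS_0,\\[2pt]
\text{(G)}\quad&X=z, & Y&=s^{-2}y, & K&=(1+s^{-2}\CC g\Gamma g)^{-1},\\
 & & m&=-K\CC g\Gamma Y, & S&=K\CC .
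\end{aligned}
\end{equation}
In the linearized problem, where $h=gz$ and $w=-\Gamma gz$, the posterior of $X$ is $\mathcal N(m,S)$. These are the cokriging formulas.

Also $K$ is a multiplier. Indeed, $K=(1+AB)^{-1}$ with $(A,B)=(S_0,H-1)$ or $(A,B)=(\CC,s^{-2}g\Gamma g)$, and
\[
(1+AB)^{-1}=1-A^{1/2}(1+A^{1/2}BA^{1/2})^{-1}A^{1/2}B .
\]
In (P) we have $0\le S_0\le1$, so $1+A^{1/2}BA^{1/2}=1-S_0+S_0^{1/2}HS_0^{1/2}$ is uniformly positive definite. In (G) it is at least $1$. Thus $\widehat K$ is uniformly bounded, and the bounds on its derivatives follow by differentiating the inverse.

\subsection{Diagrams and asymptotic expansions}\label{sec:diagrams}
A \emph{field} is a random function $V\colon\TT\to\RR^r$ which depends on $(z,\eps)$ in a translation equivariant way. Edge functions are the case $r=d$. All fields are jointly stationary, and we set $\|V\|_p=\max_i(\mean|V_i(0)|^p)^{1/p}$. We write
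\[
V=\Oh(\alpha^n)
\]
if $\|V\|_p\le C_p\alpha^n$ for every $p<\infty$, with $C_p$ independent of $L$, $s$ and $\alpha\in(0,1]$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\|\mean[V\,|\,y]\|_p\le\|V\|_p .
\end{equation}

A \emph{diagram} consists of a finite connected multigraph with a root $o$, a scalar kernel $K_\ell$ for each oriented line $\ell=(\ell^-,\ell^+)$, and a scalar field $V_\nu$ for each vertex $\nu$. Loops are allowed. Its value is the field
\[
D(x)=\sum_{(x_\nu)\colon x_o=x}\ \prod_\ell K_\ell(x_{\ell^-}-x_{\ell^+})\prod_\nu V_\nu(x_\nu).
\]
A \emph{bridge} is a line which lies on no cycle. Loops count as cycles.

\begin{lemma}\label{le:diagram}
Let $D$ have at most $b\ge1$ lines and put $q=1+1/b$. Let $1<p<\infty$ and $\sum_\nu1/p_\nu=1/p$ with $0<p_\nu<\infty$. For a bridge $\ell$, let $1/p_\ell$ be the sum of $1/p_\nu$ over the vertices which $\ell$ separates from the root. Then
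\[
\|D\|_p\le\prod_{\ell\text{ bridge}}\|K_\ell\|_{\ell^{p_\ell}\to\ell^{p_\ell}}\prod_{\ell\text{ on a cycle}}\|K_\ell\|_{\ell^q}\prod_\nu\|V_\nu\|_{p_\nu}.
\]
\end{lemma}
\begin{proof}
Suppose first that there is no bridge. By the inequalities of Minkowski and H\"older it suffices to bound the sum of $\prod_\ell|K_\ell|$ over the positions by $\prod_\ell\|K_\ell\|_{\ell^q}$. A loop contributes $|K_\ell(0)|\le\|K_\ell\|_{\ell^q}$, so we may discard the loops. If any lines remain, their number $b'$ is at least two, and $r=b'/(b'-1)\ge q$. For each line choose a spanning tree which avoids it. A line $\ell$ belongs to $n_\ell\le b'-1$ of these $b'$ trees, and pointwise
\[
\prod_\ell|K_\ell|\le\prod_\ell\|K_\ell\|_{\ell^r}^{1-n_\ell/(b'-1)}\prod_{\text{trees}}\bigg(\prod_{\ell\in\text{tree}}|K_\ell|^r\bigg)^{1/b'}.
\]
The sum of $\prod_{\ell\in\text{tree}}|K_\ell|^r$ over the positions equals $\prod_{\ell\in\text{tree}}\|K_\ell\|_{\ell^r}^r$. H\"older's inequality with $b'$ factors therefore gives the bound $\prod_\ell\|K_\ell\|_{\ell^r}\le\prod_\ell\|K_\ell\|_{\ell^q}$.

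In general we use induction on the number of bridges. The part beyond a bridge $\ell$ is a diagram $D'$. Reflecting a kernel does not change its norms, so we may assume that this part acts as an additional factor $K_\ell D'$ at the near end of $\ell$. By stationarity,
\[
\|K_\ell D'\|_{p_\ell}^{p_\ell}=N^{-1}\mean\|K_\ell D'\|_{\ell^{p_\ell}}^{p_\ell}\le\|K_\ell\|_{\ell^{p_\ell}\to\ell^{p_\ell}}^{p_\ell}\|D'\|_{p_\ell}^{p_\ell}.
\]
The claim follows from H\"older's inequality and the induction hypothesis for both parts.
\end{proof}

A kernel is \emph{admissible} if it may depend on $L$ and $s$ but not on $\alpha$, and defines a bounded operator on each $\ell^q$, $1<q<\infty$, uniformly in $L$ and $s$. Its $\ell^q$-norms are then bounded as well. Entries of multipliers and arbitrary shifts are admissible. A \emph{polynomial} in a tuple $\mathbf V$ of fields is a fixed finite linear combination of diagrams with admissible kernels whose vertex weights are monomials in the components of $\mathbf V$. Vector-valued polynomials are defined componentwise. Sums, products and compositions of polynomials are polynomials, as are their images under admissible kernels. This is seen by gluing graphs.

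Let $\mathbf V=\Oh(1)$. By Lemma~\ref{le:diagram}, every polynomial in $\mathbf V$ is $\Oh(1)$. By multilinearity, it changes by $\Oh(\alpha^n)$ if $\mathbf V$ does. We call a field $V'$ \emph{expandable in $\mathbf V$} if there are polynomials $P_0,P_1,\dots$ with
\[
V'=\sum_{k<n}\alpha^kP_k(\mathbf V)+\Oh(\alpha^n)\qquad\text{for all }n,
\]
and we call $P_0$ its \emph{leading term}. We will use three rules.
\begin{itemize}
\item[(E1)] Polynomials of expandable fields are expandable, and expandability is transitive. If the leading term of $V'$ is zero, then $V'/\alpha$ is expandable.
\item[(E2)] The powers $a^\kappa$, $\kappa\in\RR$, are expandable in $z$. If $f\in C_c^\infty(\RR)$ and $V=\Oh(1)$, then $f(\alpha V)$ is expandable in $V$.
\item[(E3)] Let $V=\Oh(1)$ satisfy $V=V'+\alpha V''$, where $V'$ is expandable in $\mathbf V$ and $V''$ is expandable in $(\mathbf V,V)$. Then $V$ is expandable in $\mathbf V$.
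\end{itemize}
Rule (E1) follows from the preceding remarks and (E2) from Taylor's theorem. For (E3), inserting the first $n$ terms of $V$ on the right-hand side reproduces these terms and determines the next one.

\section{Local sensitivity analysis for the forward problem}\label{sec:forward}

\subsection{Moment bounds}
Let $\Pi$ be the orthogonal projection onto $a^{1/2}\nabla\RR^\TT$ and let $J=a^{1/2}\nabla u$. Equation \eqref{eq:darcy} says that $J=(1-\Pi)a^{1/2}g$. Differentiating \eqref{eq:darcy} with respect to $z$ in a direction $v\in\RR^\BB$ gives $\Pi(vJ+a^{1/2}\Fre w[v])=0$. Hence
\begin{equation}\label{eq:derivatives}
\Fre w[v]=-a^{-1/2}\Pi(vJ),\qquad \Fre J[v]=\frac\alpha2(1-2\Pi)(vJ).
\end{equation}
The matrix $1-2\Pi$ is orthogonal, whatever the contrast of $a$. This is all we need for a bound which is uniform in the volume.

\begin{lemma}\label{le:moments}
Let $\lambda=\sup_\theta\|\widehat\CC(\theta)\|$. For all $p\ge2$ we have $\|J\|_p\le|g|\exp(d\lambda\alpha^2p/8)$.
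\end{lemma}
\begin{proof}
Let $O=1-2\Pi$. We apply the Gaussian logarithmic Sobolev inequality \cite{Gro}, $\Ent(F^2)\le2\lambda\mean|\nabla_zF|^2$, to $F=|J_e|^{p/2}$. By \eqref{eq:derivatives},
\[
\Ent(|J_e|^p)\le\frac{\lambda\alpha^2p^2}8\mean\sum_{f\in\BB}O(e,f)^2|J_e|^{p-2}J_f^2 .
\]
The matrix $(O(e,f)^2)$ is doubly stochastic, and $|J_e|^{p-2}J_f^2\le(1-\frac2p)|J_e|^p+\frac2p|J_f|^p$. Summation over $e$ gives
\[
\sum_e\Ent(|J_e|^p)\le\frac{\lambda\alpha^2p^2}8\sum_e\mean|J_e|^p .
\]
Entropies are non-negative. By stationarity, $\Ent(|J_e|^p)\le\frac18d\lambda\alpha^2p^2\|J\|_p^p$ for every $e$. Now
\[
\frac{\mathrm d}{\mathrm dp}\log(\mean|J_e|^p)^{1/p}=\frac{\Ent(|J_e|^p)}{p^2\mean|J_e|^p}.
\]
Using this for a component which attains $\|J\|_p$, we see that the locally Lipschitz function $p\mapsto\log\|J\|_p$ has derivative at most $d\lambda\alpha^2/8$ almost everywhere. Finally, $\sum_eJ_e^2\le\sum_ea_eg_e^2$ implies $\|J\|_2\le|g|\exp(\lambda\alpha^2/4)$.
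\end{proof}

\subsection{Expansions of the forward and adjoint solutions}
Let $\varpi_e=\Pi(e,e)$ denote the diagonal of $\Pi$.

\begin{lemma}\label{le:forward}
The fields $h$, $w$, $J$ and $\varpi$ are expandable in $z$. The leading terms of the first three are $gz$, $-\Gamma gz$ and $g$. In model \textup{(P)}, $z$ is expandable in $h$ with leading term $g^{-1}h$. In model \textup{(G)}, $\Pi a^{-1/2}\eps/s$ is expandable in $(z,\eps/s)$ with leading term $\Gamma\eps/s$. In both models, $X$, $Y$ and $m$ are $\Oh(1)$.
\end{lemma}
\begin{proof}
The field $\alpha^{-1}(a-1)$ is expandable in $z$ with leading term $z$. By Lemma~\ref{le:moments}, $h=\alpha^{-1}(a-1)a^{-1/2}J$ is $\Oh(1)$. From \eqref{eq:defh} and \eqref{eq:wh},
\[
h=\alpha^{-1}(a-1)(g-\alpha\Gamma h)=gz+\alpha V'',
\]
with $V''$ expandable in $(z,h)$. Rule (E3) shows that $h$ is expandable in $z$ and, if $g$ is invertible, that $z$ is expandable in $h$. The assertions for $w=-\Gamma h$ and $J=a^{1/2}(g+\alpha w)$ follow. Moreover $Y=Mw+s\nabla M\eps$ in (P) and $Y=s^{-2}w+\eps/s$ in (G), so $Y$ and $m$ are $\Oh(1)$.

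For the remaining assertions let $\Pi_t$, $0\le t\le\alpha$, be the projection belonging to the permeability $\exp(tz)$. Then $\Pi_0=\Gamma$ and
\[
\frac{\mathrm d}{\mathrm dt}\Pi_t=\frac12\big((1-\Pi_t)z\Pi_t+\Pi_tz(1-\Pi_t)\big).
\]
Put $\Xi_t=\Pi_t\exp(-\kappa tz)$ with $\kappa\in\{0,\frac12\}$. The $n$-th derivative of $\Xi_t$ is a fixed linear combination of matrix products with $n$ factors $z$, one factor $\exp(-\kappa tz)$, and some factors $\Pi_t$. Let $\mathsf R$ be $\Xi_\alpha$ minus its Taylor polynomial of degree $n-1$ at $t=0$. H\"older's inequality for the Schatten norms gives, for $p\ge2$,
\[
\sum_e\bigg(\sum_f\mathsf R(e,f)^2\bigg)^{p/2}\le\tr\big((\mathsf R\mathsf R^\intercal)^{p/2}\big)\le C\alpha^{np}\sum_e\exp\big((n+1)p|z_e|\big).
\]
Taking expectations and dividing by $N$, we find that the Euclidean norms of the rows of $\mathsf R$ form a field of size $\Oh(\alpha^n)$. These norms bound the diagonal of $\mathsf R$. They are also the standard deviations of the entries of $\mathsf R\eps$, which are Gaussian given $z$. The Taylor coefficients of $\Xi_t$ are linear combinations of products of $\Gamma$ and $z$. The diagonal of such a product is a polynomial in $z$, with cycles as graphs. Applied to $\eps/s$, it gives a polynomial in $(z,\eps/s)$, with paths as graphs. Since $1/s\le1/s_0$ in (G), this completes the proof.
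\end{proof}

\section{Local sensitivity analysis for the posterior}\label{sec:posterior}

\subsection{Integration by parts at fixed data}
A \emph{marked polynomial} $F$ is a polynomial in $(X,Y)$ and a further edge field $V$ such that every diagram contains exactly one factor $V$. Suppressing the position of the root, we write $F[V]=\sum_{e\in\BB}F_eV_e$, where the $F_e$ are polynomial functions of $X$ and $Y$. For an admissible matrix kernel $A$, the \emph{contraction} of $F$ is
\[
\partial^AF=\sum_{e,f\in\BB}A(e,f)\frac{\partial F_e}{\partial X_f},
\]
with $Y$ held fixed. This is a polynomial in $(X,Y)$. Each of its diagrams arises by deleting the factor $V$ and one factor $X$ and joining their vertices by an entry of $A$. The new line lies on a cycle, since the original graph is connected.

\begin{proposition}\label{pr:ibp}
Assume \textup{(P)} or \textup{(G)}. There is an edge field $U$, expandable in $(X,Y)$, such that for every marked polynomial $F$ and every $n$
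\begin{equation}\label{eq:ibp}
\mean\big[F[X-m+\alpha U]-\partial^SF\,\big|\,y\big]=\Oh(\alpha^n).
\end{equation}
\end{proposition}

In both proofs we integrate by parts with respect to the Gaussian law of $(z,\eps)$, along a vector field which annihilates $y$. A smooth test function of $y$ is then not differentiated, so the resulting identity holds conditionally on $y$. For fixed $L$ all integrands and their derivatives grow at most exponentially, so there are no boundary terms.

\begin{proof}[Proof in model \textup{(G)}]
The vector field $(\CC\delta_e,-s^{-1}\Fre w[\CC\delta_e])$ annihilates $y=w+s\eps$. Its first component is constant and its second does not depend on $\eps$. We use $\mean[z_eG]=\mean[\Fre G[\CC\delta_e]]$, which also holds for singular $\CC$, and the corresponding formula for $\eps$. With \eqref{eq:derivatives} and after summation over $e$, this gives
\begin{equation}\label{eq:ibpG}
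\mean\big[F[W]-\partial^{\CC}F\,\big|\,y\big]=0,\qquad W=z+\CC J\Pi a^{-1/2}\eps/s .
\end{equation}
Since $\eps/s=Y-s^{-2}w$, Lemma~\ref{le:forward} shows that $W$ is expandable in $(z,Y)$ with leading term
\[
z+\CC g\Gamma(Y+s^{-2}\Gamma gz)=K^{-1}(z-m).
\]
Thus $KW=z-m+\alpha U$ with $U$ expandable. Now apply \eqref{eq:ibpG} to the marked polynomial $V\mapsto F[KV]$, whose contraction with $\CC$ is $\partial^{K\CC}F$.
\end{proof}

For pressure data we cannot compensate a change of $z$ by a change of the noise alone. The required change $s^{-1}\Fre\phi[\CC\delta_e]$ blows up as $s\to0$ and, for $d\le2$, also as $L\to\infty$. Instead we prescribe a divergence-free variation of the flux and a variation of the pressure, and read off the variation of $a=j/\nabla u$. On a large lattice $\nabla u$ cannot be expected to stay away from zero on every edge, so these variations have to be local.

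\begin{proof}[Proof in model \textup{(P)}]
\emph{Step 1: local directions.}
Let $\PP=1-\Delta/(4d)$ be the transition matrix of the lazy random walk and let $\tau=4ds^2/(1+4ds^2)$, so that $1+s^2\Delta=(1+4ds^2)(1-\tau\PP)$. For an integer $T\ge1$ put
\[
\Lambda=\begin{cases}\PP^T\big((1-\Gamma)+\tau^T\Gamma\big),&L>2T,\\0,&L\le2T.\end{cases}
\]
The operators $\Gamma$, $M$, $S_0$ and $\Lambda$ commute, are symmetric, and lie between $0$ and $1$. If $L>2T$, then the kernel of $\PP^T$ is a probability vector bounded by $CT^{-d/2}$, as on $\mathbb Z^d$. By \eqref{eq:mikhlin}, in both cases
\begin{equation}\label{eq:Lambda}
\|\Lambda\|_{\ell^q\to\ell^q}\le C_q,\qquad\|\Lambda\delta_e\|_{\ell^q}+\|S_0\Lambda\delta_e\|_{\ell^q}\le C_qT^{-\frac d2(1-\frac1q)}
\end{equation}
for $1<q<\infty$. Let $k^e=S_0(1-\Lambda)\delta_e$. If $L>2T$, then $\Gamma\Delta=\nabla\nabla^*$ and $1-M=s^2\Delta M$ yield
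\[
(1-\Gamma)k^e=\frac{\Delta-\nabla\nabla^*}{4d}\sum_{t<T}\PP^t\delta_e,\qquad
\Gamma k^e=\frac{s^2\nabla\nabla^*}{1+4ds^2}\sum_{t<T}(\tau\PP)^t\delta_e .
\]
Hence both $(1-\Gamma)k^e$ and $\Gamma k^e$ are supported in a ball $\mathcal B_e$ around $e$ with at most $CT^d$ edges. If $L\le2T$, the same holds with $\mathcal B_e=\BB$.

On the set where $\nabla u$ has no zero in $\mathcal B_e$, we define a vector field $(v^e,\tilde v^e)$ in the variables $(z,\eps)$ by
\[
v^e=\frac{(1-\Gamma)k^e}{j}+\frac{\Gamma k^e}{\nabla u},\qquad\tilde v^e=sM\nabla^*(1-\Lambda)\delta_e,
\]
with $v^e=0$ outside $\mathcal B_e$. We have $v^eJ=a^{-1/2}(1-\Gamma)k^e+a^{1/2}\Gamma k^e$. The first summand is orthogonal to the range of $\Pi$ and the second lies in it. From \eqref{eq:derivatives} and $h=\alpha^{-1}(j-g)-w$ we obtain
\begin{equation}\label{eq:tangent}
\Fre w[v^e]=-\Gamma k^e,\qquad\Fre h[v^e]=jv^e+(a-1)\Fre w[v^e]=k^e .
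\end{equation}
Moreover $s\nabla\tilde v^e=\Gamma k^e$, and both $\tilde v^e$ and $\Fre\phi[v^e]$ have sum zero. Hence $\Fre\phi[v^e]+s\tilde v^e=0$, so the vector field annihilates $y$. This includes the case $s=0$.

\emph{Step 2: an exact identity.}
Choose $\vartheta\in C_c^\infty((-\frac12,\frac12))$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-\frac14,\frac14]$, and put
\[
\chi_e=\prod_{f\in\mathcal B_e}\vartheta(\alpha w_f/g_f),\qquad\chi'_e=\Fre\chi_e[v^e].
\]
Then $\chi_ev^e$, extended by zero, is a smooth vector field. By \eqref{eq:tangent}, $|\chi_e'|\le CT^d$. Both $1-\chi_e$ and $\chi_e'$ vanish unless $\alpha|w_f|>|g_f|/4$ for some $f\in\mathcal B_e$. Since $w=\Oh(1)$, this event has probability at most $C_rT^d\alpha^r$ for every $r$. Consequently,
\begin{equation}\label{eq:cutoff}
\|1-\chi\|_p+\|\chi'\|_p\le C_{p,r}T^{2d}\alpha^r\qquad\text{for all }p,r<\infty .
\end{equation}

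By \eqref{eq:derivatives} we have $\partial(\nabla u)_f/\partial z_f=-\alpha\varpi_f(\nabla u)_f$ and $\partial j_f/\partial z_f=\alpha(1-\varpi_f)j_f$. The Gaussian divergence of $(v^e,\tilde v^e)$ is therefore
\begin{multline}\label{eq:divergence}
\langle\CC^{-1}z,v^e\rangle-\operatorname{div}_zv^e+\langle\eps,\tilde v^e\rangle\\
=\bigg\langle(1-\Gamma)k^e,\frac{\CC^{-1}z+\alpha(1-\varpi)}j\bigg\rangle+\bigg\langle\Gamma k^e,\frac{\CC^{-1}z-\alpha\varpi}{\nabla u}\bigg\rangle+\langle\eps,\tilde v^e\rangle .
\end{multline}
Choose $\varrho\in C_c^\infty(\RR)$ with $\varrho(t)=1/(1+t)$ for $|t|\le\frac12$, and define the fields
\begin{gather*}
A=\frac{\varrho(\alpha w/g)}{ag}\big(\CC^{-1}z+\alpha(1-\varpi)\big),\qquad
B=\frac{\varrho(\alpha w/g)}{g}\big(\CC^{-1}z-\alpha\varpi\big),\\
W=(1-\Gamma)A+\Gamma(1-M)B+s\nabla M\eps .
\end{gather*}
They do not depend on $T$. Where $\chi_e\ne0$, the two quotients in \eqref{eq:divergence} agree with $A$ and $B$ on $\mathcal B_e$, so \eqref{eq:divergence} equals $((1-\Lambda)W)_e$. Integration by parts and \eqref{eq:tangent} now give, for every polynomial function $G$ of $h$ and $Y$,
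\begin{equation}\label{eq:exact}
\mean\bigg[G\,\big(\chi_e((1-\Lambda)W)_e-\chi_e'\big)-\chi_e\sum_f\big(S_0(1-\Lambda)\big)(e,f)\frac{\partial G}{\partial h_f}\,\bigg|\,y\bigg]=0 .
\end{equation}

\emph{Step 3: the long-range part of $W$ is small.}
By Lemma~\ref{le:forward} and (E2), $W$ is expandable in $(z,\eps)$. Its coefficients $W_k$ are polynomials in $(z,\eps)$ and thus do not depend on $\alpha$. They are centered. To see this, fix $L$ and $s$, take $T=L$, so that $\Lambda=0$, and use \eqref{eq:exact} with $G=1$. By \eqref{eq:cutoff}, $\mean W$ decays faster than every power of $\alpha$ as $\alpha\to0$. Hence $\mean W_k=0$ for all $k$, $L$ and $s$.

Let $T$ be arbitrary again. The square of a component of $\Lambda W_k$ is a sum of diagrams in which the root is joined by two entries of $\Lambda$ to two copies of $W_k$. We compute its expectation by Wick's theorem \cite{Jan}. Each pairing of the Gaussian factors adds lines carrying entries of $\CC$ or of the identity. The pairings which do not connect the two copies sum to zero, because $W_k$ is centered. In all others, both entries of $\Lambda$ lie on a cycle. Lemma~\ref{le:diagram} and \eqref{eq:Lambda} give $\|\Lambda W_k\|_2\le CT^{-c}$ with $c>0$ depending on $k$. All $L^p$-norms of Gaussian polynomials of bounded degree are equivalent \cite{Jan}. Applying the first bound of \eqref{eq:Lambda} to the remainder of the expansion of $W$, we conclude that for every $n$ there is $c>0$ with
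\begin{equation}\label{eq:longrange}
\|\Lambda W\|_p\le C_{n,p}(T^{-c}+\alpha^n)\qquad\text{for all }p<\infty .
\end{equation}

\emph{Step 4: removing the localization.}
We take $G=F_e$ in \eqref{eq:exact} and sum over $e$. This shows that $F[W]-\partial^{S_0}F$ has the same conditional expectation as
\[
F\big[(1-\chi)W+\chi\Lambda W+\chi'\big]-\sum_{e,f}\big((1-\chi_e)S_0(e,f)+\chi_e(S_0\Lambda)(e,f)\big)\frac{\partial F_e}{\partial h_f}.
\]
This is a fixed linear combination of diagrams. Each has a vertex factor $1-\chi$, $\chi'$ or $\Lambda W$, or an entry of $S_0\Lambda$ on a cycle. By Lemma~\ref{le:diagram}, \eqref{eq:Lambda}, \eqref{eq:cutoff} and \eqref{eq:longrange}, its norm $\|\cdot\|_p$ is at most $C(T^{2d}\alpha^r+T^{-c}+\alpha^n)$. Here $r$ is arbitrary and $c>0$ depends only on $d$, $n$ and the graphs of $F$. We choose $T=\lceil\alpha^{-n/c}\rceil$ and then $r$ large. With \eqref{eq:jensen} we obtain
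\begin{equation}\label{eq:ibpP}
\mean\big[F[W]-\partial^{S_0}F\,\big|\,y\big]=\Oh(\alpha^n).
\end{equation}

\emph{Step 5: the leading term.}
By Lemma~\ref{le:forward}, $A$ and $B$ are expandable in $h$, both with leading term $Hh$. Hence
\begin{equation}\label{eq:U}
U=\alpha^{-1}K\big((1-\Gamma)(A-Hh)+\Gamma(1-M)(B-Hh)\big)
\end{equation}
is expandable in $h$. By \eqref{eq:wh} we have $s\nabla M\eps=Y-Mw=Y+(1-S_0)h$. Therefore
\[
KW=K\big(S_0Hh+(1-S_0)h+Y\big)+\alpha U=h-m+\alpha U,
\]
and \eqref{eq:ibp} follows by applying \eqref{eq:ibpP} to $V\mapsto F[KV]$.
\end{proof}

\subsection{Expansions of posterior moments}
Put $\zeta=X-m$. Since $m$ is a multiplier applied to $Y$, polynomials in $(X,Y)$ are polynomials in $(\zeta,Y)$ and vice versa. At fixed $Y$, the derivatives with respect to $X$ and $\zeta$ coincide. Let $U_0,U_1,\dots$ be the coefficients of $U$, written as polynomials in $(\zeta,Y)$.

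To each diagram $D$ in $(\zeta,Y)$ we assign polynomials $\Eop_kD$ in $Y$ alone, and we extend this assignment linearly. If $D$ contains no factor $\zeta$, we set $\Eop_0D=D$ and $\Eop_kD=0$ for $k\ge1$. Otherwise we mark one factor $\zeta$ by some fixed rule, write $D=F[\zeta]$, and set
\begin{equation}\label{eq:recursion}
\Eop_kD=\Eop_k\partial^SF-\sum_{l=0}^{k-1}\Eop_{k-1-l}F[U_l].
\end{equation}
The recursion terminates, because the first term has two factors $\zeta$ fewer than $D$ and the others have a smaller index. For $k=0$ it is Wick's rule, so $\Eop_0$ is the expectation with respect to $\zeta\sim\mathcal N(0,S)$.

\begin{theorem}\label{th:main}
Assume \textup{(P)} or \textup{(G)}, and let the field $R$ be expandable in $z$. Then there are polynomials $R_0,R_1,\dots$ such that $R_k(Y)=\Oh(1)$ and, for all $n\in\mathbb N$ and $p<\infty$,
\begin{equation}\label{eq:main}
\bigg\|\mean[R\,|\,y]-\sum_{k<n}\alpha^kR_k(Y)\bigg\|_p\le C\alpha^n,\qquad0<\alpha\le1 .
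\end{equation}
The constant depends on $n$, $p$, $R$, $d$, $g$, $\widehat\CC$ and, in model \textup{(G)}, on $s_0$. It does not depend on $L$ or $s$. If $P_0,P_1,\dots$ are the coefficients of $R$ as polynomials in $(\zeta,Y)$, then $R_k=\sum_{l\le k}\Eop_{k-l}P_l$.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:forward}, $R$ is expandable in $X$ and hence in $(\zeta,Y)$. In view of \eqref{eq:jensen} it suffices to prove
\begin{equation}\label{eq:induction}
\mean[D\,|\,y]=\sum_{k<n}\alpha^k\Eop_kD+\Oh(\alpha^n)
\end{equation}
for every diagram $D$ in $(\zeta,Y)$. We use induction on $n$ and, for fixed $n$, on the number of factors $\zeta$. For $n=0$ the claim follows from Lemma~\ref{le:diagram} and \eqref{eq:jensen}. If $D$ has no factor $\zeta$, it is a function of $y$ and there is nothing to prove. Otherwise $D=F[\zeta]$. Proposition~\ref{pr:ibp} and the expansion of $U$ give
\[
\mean[D\,|\,y]=\mean[\partial^SF\,|\,y]-\sum_{l=0}^{n-2}\alpha^{l+1}\mean\big[F[U_l]\,\big|\,y\big]+\Oh(\alpha^n).
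\]
The induction hypothesis applies to $\partial^SF$ with order $n$ and to $F[U_l]$ with order $n-1-l$. Collecting powers of $\alpha$ and using \eqref{eq:recursion} proves \eqref{eq:induction}. Finally $R_k(Y)=\Oh(1)$, because $Y=\Oh(1)$.
\end{proof}

The theorem applies to the permeability, the pressure gradient, the flux and their products. We record the most important case.

\begin{corollary}\label{co:moments}
Assume \textup{(P)} or \textup{(G)}. All posterior moments $\mean[z_{e_1}\cdots z_{e_r}\,|\,y]$ and all posterior covariances $\Cov[z_e,z_f\,|\,y]$ have expansions \eqref{eq:main}, with constants that do not depend on the edges. To leading order,
\[
\mean[X\,|\,y]=m+\Oh(\alpha),\qquad\Cov[X_e,X_f\,|\,y]=S(e,f)+\Oh(\alpha).
\]
As an estimator of $z_e$, the sum of the first $n$ terms for the posterior mean has a mean square error which exceeds the Bayes risk by at most $C\alpha^{2n}$.
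\end{corollary}
\begin{proof}
The product $z_{e_1}\cdots z_{e_r}$ is the value at the origin of a star-shaped diagram whose kernels are shifts. Shifts have norm one on every $\ell^q$, and all estimates above depend on the kernels only through such norms. Covariances are obtained by multiplying expansions. The leading terms follow from $\Eop_0\zeta=0$ and $\Eop_0(\zeta_e\zeta_f)=S(e,f)$. The excess risk of an estimator is its squared $L^2$-distance from the posterior mean.
\end{proof}

\begin{remark}
The functions $R_k$ do not depend on the choices made in their construction. For fixed $L$ and $s$ and $\alpha\to0$, the field $Y$ converges to a Gaussian vector with full support in the space in which $Y$ takes values. This is the space of gradients in (P) and $\RR^\BB$ in (G). By induction on $k$, \eqref{eq:main} determines $R_k$ on that space. In particular, the cutoffs and the length $T$ are only tools of the proof.
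\end{remark}

\section{Computational considerations}\label{sec:cost}
Evaluating a diagram by direct summation costs a power of $N$ which grows with the order. The decay of the kernels allows us to avoid this. We count arithmetic operations and evaluations of $\widehat\CC$.

\begin{corollary}\label{co:cost}
Assume \textup{(P)} or \textup{(G)}. For every $n$ there are constants $C_n$ and $c_n$, independent of $L$, $s$ and $\alpha$, and a deterministic algorithm which computes the fields $\mean[z\,|\,y]$ and $(\Cov[z_e,z_e\,|\,y])_{e\in\BB}$ up to an error $\Oh(\alpha^n)$ in at most
\[
C_nN(\log N+\alpha^{-c_n})
\]
operations.
\end{corollary}
\begin{proof}
We use Theorem~\ref{th:main} for $R=z$ and $R=z^2$. The first $n$ coefficients consist of a fixed number of diagrams, and all their kernels are entries of multipliers. These kernels and $Y$ are computed by the fast Fourier transform.

On every line which lies on a cycle, we restrict the kernel to $|x|\le\rho$. By \eqref{eq:mikhlin}, the discarded part has $\ell^q$-norm at most $C\rho^{-d(1-1/q)}$. By multilinearity and Lemma~\ref{le:diagram}, the resulting error is $\Oh(\alpha^n)$ if $\rho$ is a sufficiently large power of $1/\alpha$.

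Removing the bridges splits a diagram into bridgeless blocks, which the bridges connect to a tree. We evaluate this tree from the leaves to the root. Each bridge is one convolution and costs $\Oh(N\log N)$ operations. In a block with $r$ vertices, every position of its root leaves $\Oh(\rho^{d(r-1)})$ non-zero terms, so the block costs $\Oh(N\rho^{d(r-1)})$ operations.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The first correction to cokriging}\label{sec:explicit}
Consider model (P) with independent edges, $\CC=1$, and $g=(1,\dots,1)$. Then $H=K=1$, $S=S_0$ and $m=-\nabla My$. We claim that, uniformly in $L$ and $s\ge0$,
\begin{equation}\label{eq:explicit}
\mean[z\,|\,y]=m+\alpha\,\Gamma\big(\tfrac32M-1\big)(m^2)+\Oh(\alpha^2),
\end{equation}
where $m^2$ is the pointwise square. Indeed, \eqref{eq:defh} gives $z=h+\alpha z^{(1)}+\Oh(\alpha^2)$ with $z^{(1)}=-\frac12h^2-hw$. Let $\varpi^{(0)}$ be the diagonal of $\Gamma$. Then \eqref{eq:U} gives
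\[
U_0=(1-\Gamma)\big(z^{(1)}+1-\varpi^{(0)}-h(h+w)\big)+\Gamma(1-M)\big(z^{(1)}-\varpi^{(0)}-hw\big).
\]
Under $\Eop_0$, the fields $h$ and $w=-\Gamma h$ have means $m$ and $-m$, and $S_0(1-\Gamma)=1-\Gamma$. Hence
\[
\Eop_0z^{(1)}=\tfrac12m^2+c,\qquad\Eop_0\big(h(h+w)\big)=1-\varpi^{(0)},\qquad\Eop_0(hw)=-m^2+c',
\]
with constant fields $c$ and $c'$, which $\Gamma$ annihilates. The coefficient of $\alpha$ is $\Eop_0z^{(1)}-\Eop_0U_0$, and this yields \eqref{eq:explicit}.

For comparison, the second-order approximation of the posterior mean in \cite{DE} reads $-s^{-2}\nabla\Delta^{-1}y$ in our scaling, for $s>0$. Given $z$, its entries have variance $s^{-2}(dN)^{-1}\tr\Delta^{-1}$, with the trace taken over functions of sum zero. For $d=2$ this grows like $s^{-2}\log L$, whereas $\|\mean[z\,|\,y]\|_2\le1$. The error of that approximation is therefore unbounded in $L$ for all fixed $\alpha,\sigma>0$. This is why we keep the linearized problem exact and expand only in the nonlinearity.

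\subsection{A degenerate flow direction}
The condition $g_i\ne0$ cannot be dropped from (P). Let $d=2$, $\CC=1$, $g=(1,0)$ and $s=0$, so that $Y=w$. Subscripts now denote the two components of an edge field, and a bar denotes the average over $x_1$. Averaging $\nabla^*j=0$ over $x_1$ shows that $\bar j_2=\alpha(\bar w_2+\bar h_2)$ does not depend on $x_2$. Hence
\[
R(x)=\alpha^{-1}\big(\bar h_2(x+\mathbf e_2)-\bar h_2(x)\big)
\]
is a function of the data, and $\mean[R\,|\,y]=R$. It is expandable in $z$, because $\alpha^{-1}h_2=\alpha^{-1}(a_2-1)w_2$.

Fix $L$ and let $\alpha\to0$. Then $Y$ tends to $-\Gamma gz$, which depends on $z_1$ only. On the other hand, $R(0)$ tends to a linear form in $z_2$ whose coefficients are values of $\pm L^{-1}(\Gamma gz)_2$, and these are almost surely non-zero. Since $z_1$ and $z_2$ are independent, \eqref{eq:main} fails already for $n=1$.

\section{Conclusion}\label{sec:conclusion}
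For periodic log-normal Darcy networks with the observation models (P) and (G), we showed that local sensitivity analysis of posterior moments is valid to every order, for data drawn from the model, with no relation between the amplitude and the number of unknowns or measurements. The only estimate used for the posterior itself is Jensen's inequality \eqref{eq:jensen}. All other estimates concern the forward problem, and integration by parts at fixed data connects the two.

Our proofs use stationarity and sensors on all nodes or edges. They do not cover bounded domains with sources, continuum models, or pressure data combined with a purely scalar permeability in $d\ge2$. In the last case the linearized pressure does not see long waves transversal to the flow, and we do not know the correct form of a volume-uniform expansion.

\end{document}
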